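# Disorder-induced extended states in the flat bands of Husimi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a random potential can turn a flat band into absolutely continuous spectrum. The potential is i.i.d., with a bounded density whose support is a compact interval. Consider the infinite Husimi graph in which each vertex belongs to $k\ge2$ complete graphs of size $\ell>k$. The potential projected onto its flat band has purely absolutely continuous spectrum. For the full Hamiltonian, the whole broadened band is purely absolutely continuous if $k\ge3$ and the range of the potential is less than $(\ell-2)(k-2)$. No larger threshold is valid for all densities. For $k=2$, which includes the triangular Husimi graph, the conclusion holds at weak disorder away from the two ends of the band. We also treat square loops with flux $\pi$, at large connectivity and for densities locally bounded below inside their support. There the clean system has a basis of finitely supported eigenvectors, yet arbitrarily weak disorder creates extended states.

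---

The loops of a network leave clear marks on its spectrum. Metz, Neri and Bollé computed these exactly for Husimi graphs, which are built from short loops joined in a tree-like way, and proposed eigenvector localization as a further application [1]. One such mark is a *flat band*, an eigenvalue of macroscopic multiplicity. When two triangles meet at each vertex, a third of all states have energy $-2$ [2]. The same interference occurs on the kagome lattice and on other line graphs [3].

States in a flat band do not propagate, and disorder usually hinders propagation. Nevertheless, Goda, Nishino and Matsuda found numerically that disorder can turn a flat-band insulator into a metal [4]. This *inverse Anderson transition* has been investigated in several lattice models [5] and in Aharonov–Bohm cages [6]. Anderson localization on Husimi graphs has recently been studied with the cavity method [7].

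We know of no earlier proof that disorder creates absolutely continuous spectrum from a flat band. The weak-disorder results for trees [8,9], and a recent preprint on $\mathbb Z^d$ [10], start from a clean system that already has extended states. In a flat band the disorder sets the only energy scale, so making it weak provides no small parameter. For Landau levels, dynamical delocalization is known [11], but the spectral type at the delocalized energies is not determined. The closest earlier work is that of Aizenman and Warzel [12]. They showed on the Bethe lattice that absolutely continuous spectrum appears when volume growth beats the decay of the Green function, and that it can reach the band edges.

In this letter we prove disorder-induced delocalization on Husimi graphs. We first establish a version of the Aizenman–Warzel criterion, using a tail estimate in place of their count of resonances. We then verify it through a conservation law that the loops impose on flat-band states. For triangles this law gives exactly the critical decay rate, and a sign cancellation settles the critical case. Finally, we treat a graph all of whose bands are flat, and we show where localized states survive.

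## Husimi graphs with a flat band

Fix $\ell>k\ge2$. We consider the infinite graph in which each vertex belongs to $k$ *cells*, each cell is a complete graph on $\ell$ vertices, and the vertex–cell incidence graph is a tree. For $(\ell,k)=(3,2)$ this is the triangular Husimi graph of [1]. For larger $\ell$ our cells are cliques, whereas those of [1] are cycles. Put
$$a=\ell-1,\qquad b=k-1,\qquad K=ab .$$

The adjacency operator $A$ satisfies
$$N:=A+k=\sum_C|1_C\rangle\langle1_C| ,$$
where the sum runs over cells. The flat band at energy $-k$ is $\ker N$, the space of square-summable functions that sum to zero on every cell. It contains $y\mapsto(-1/a)^{\operatorname{dist}(x,y)}$ for every $x$, because $b<a$. Let $P$ be the orthogonal projection onto it. The remaining spectrum of $N$ is $[(\sqrt a-\sqrt b)^2,(\sqrt a+\sqrt b)^2]$ [13].

Throughout, the variables $V_x$ are i.i.d. with a bounded density $\rho$ whose support is $[v_-,v_+]$, and $w=v_+-v_-$. We study
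$$H=A+\lambda V,\qquad\lambda>0 .$$
Almost surely there are arbitrarily large balls on which $V$ is close to any given value in its support. The flat band therefore broadens into the interval $-k+\lambda[v_-,v_+]$, which is isolated from the rest of the spectrum for small $\lambda$.

We call an interval *extended* for a random operator if, almost surely, it lies in the spectrum and the spectrum on it is purely absolutely continuous.

**Theorem 1.**

*(a) The spectrum of $PVP$ on $\ker N$ is $[v_-,v_+]$, and this whole interval is extended.*

*(b) If $k\ge3$ and $0<\lambda w<(\ell-2)(k-2)$, then the whole interval $-k+\lambda[v_-,v_+]$ is extended for $H$.*

*(c) If $k=2$ and $I\subset(v_-,v_+)$ is a compact interval, then there is $\lambda_0=\lambda_0(\ell,\rho,I)>0$ such that $-2+\lambda I$ is extended for $H$ whenever $0<\lambda<\lambda_0$.*

The next three sections contain the proof.

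## Resolvent equations

Set $h_\lambda=(H+k)/\lambda=N/\lambda+V$ and $G=(h_\lambda-z)^{-1}$, where $z=\omega-i\eta$ and $\eta>0$. For $\lambda=0$, set $h_0=PVP$ on $\ker N$ and $G=P(h_0-z)^{-1}P$.

The resolvent is weakly continuous at $\lambda=0$. Indeed, $\psi=Gf$ stays bounded and $N\psi=\lambda(f-(V-z)\psi)\to0$. Every weak limit point thus lies in $\ker N$ and solves $P(V-z)\psi=Pf$.

Root the graph at a vertex $o$. Every other vertex has $b$ child cells, and every cell has $a$ child vertices. For $x\ne o$, keep only the cells descending from $x$. Let $Y_x=1/Z_x$ be the diagonal element at $x$ of the corresponding resolvent. Then $\operatorname{Im}Z_x>0$. This also holds at $\lambda=0$, since the flat band of the subgraph is not orthogonal to $\delta_x$.

Let $C$ be a child cell of $x$, and let $\Sigma$ be the sum of $Y_y$ over its children. For $\lambda>0$, eliminating this branch adds $\lambda^{-1}-\lambda^{-2}\Sigma/(1+\Sigma/\lambda)=(\lambda+\Sigma)^{-1}$ to the Schur complement at $x$. Hence
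$$Z_x=V_x-z+\sum_{C}\frac1{S_C},\qquad S_C=\lambda+\sum_yY_y,\tag{1}$$
with both sums over children, and
$$G_{oo}=\frac1{V_o+\Gamma},\qquad\Gamma=-z+\sum_{C\ni o}\frac1{S_C}.\tag{2}$$
These equations extend to $\lambda=0$ by continuity.

Equation (1) describes an electrical network with impedances $V_x-z$ and a leak $\lambda$ in each cell. Fix $x_0\neq o$, and let $|x|$ denote depth below $x_0$. Define currents and voltages by
$$j_{x_0}=1,\qquad u_C=j_x/S_C,\qquad j_y=u_CY_y,$$
where $C$ is a child of $x$ and $y$ is a child of $C$. They obey Kirchhoff's laws
$$j_x=\lambda u_C+\sum_{y\text{ child of }C}j_y,\qquad u_C=(V_y-z)j_y+\sum_{C'\text{ child of }y}u_{C'}.\tag{3}$$
Taking imaginary parts in (1) and iterating gives
$$\operatorname{Im}Z_{x_0}\ge\sum_{|x|=n}|j_x|^2\operatorname{Im}Z_x .\tag{4}$$

Along a path, (1) reads $Z_x=s+1/(t+1/Z_y)$. Here $s$ collects $V_x-z$ and the other child cells of $x$, while $t$ collects $\lambda$ and the other children of $C$. The vectors $\mathbf v_x=j_x(Z_x,1)^T$ satisfy $\mathbf v_x=g\mathbf v_y$, where
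$$g=\begin{pmatrix}1&s\\0&1\end{pmatrix}\begin{pmatrix}1&0\\t&1\end{pmatrix}.$$
For each of the $K^n$ vertices at depth $n$ we therefore have
$$\mathbf v_{x_0}=g_x\mathbf v_x,\tag{5}$$
where $g_x$ is a product of $n$ i.i.d. transfer matrices and is independent of $Z_x$.

By Fubini's theorem and the boundary theory of Herglotz functions, almost every $\omega$ is *regular*. By this we mean that all $Z_x$ and $S_C$ almost surely have finite nonzero limits at $\omega-i0$.

**Lemma 1.** *At a regular $\omega$, either $Z$ is almost surely real, or $\operatorname{Im}Z>0$ almost surely. If the second alternative holds for almost every $\omega$ in an interval $I$, then $I$ is extended for $h_\lambda$.*

*Proof.* At the boundary (4) is an equality with nonzero coefficients. Thus $p=\mathbb P(\operatorname{Im}Z=0)$ satisfies $p=p^K$.

For the second claim we use spectral averaging [14]. Almost surely, $\Gamma(\omega-i0)$ is finite and nonreal on $I$ outside a Lebesgue-null set $\mathcal N$, which does not depend on $V_o$. By (2), the spectral measure at $o$ has positive density almost everywhere on $I$, and its singular part in $I$ is carried by $\mathcal N$.

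Since $\int|\operatorname{Im}(v+\Gamma(z))^{-1}|\,dv=\pi$ for every $z$, the integral of this spectral measure over $V_o=v\in\mathbb R$ is Lebesgue measure. So $\mathcal N$ almost surely has spectral measure zero. The vertex $o$ is arbitrary, and the vectors $\delta_o$ (or $P\delta_o$ when $\lambda=0$) span a dense subspace. ∎

## Stability of real solutions

It remains to exclude real solutions. We follow the stability analysis of Abou-Chacra, Anderson and Thouless [15]. The symmetry used below is familiar from the physics of the Bethe lattice [15,16].

Suppose that $(\lambda_i,z_i)\to(\lambda,\omega)$, with $\lambda_i\ge0$ and $\operatorname{Im}z_i<0$, and that $Z$ converges in law to a real random variable. We call its law $\nu$ a *real limit*.

Because of the term $V_x$ in (1), $\nu$ has density at most $\|\rho\|_\infty$. All denominators in (1) are therefore almost surely nonzero in the limit, and $\nu$ is a fixed point of (1) at $(\lambda,\omega)$. By Kolmogorov's theorem it defines a real solution on the whole graph below $x_0$, satisfying (3) and (5). Let $\mu$ be the law of one of its transfer matrices, a probability measure on $SL_2(\mathbb R)$. We use the following condition.

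**(E)** The convolution $\mu^{*2}$ is absolutely continuous, and the traces of the matrices in $\operatorname{supp}\mu$ cover a nondegenerate subinterval of $(-2,2)$.

**Lemma 2.** *Under (E) there is $m$ such that $\mu^{*m}=\mu_0+\mu_1$, where both measures are nonnegative and $\mu_1$ is nonzero, absolutely continuous, and invariant under left and right multiplication by rotations.*

*Proof.* The density of $\mu^{*4}$ is a convolution of two nonnegative integrable functions, so it is lower semicontinuous. It is positive on an open set $O$ of full $\mu^{*4}$-measure.

By (E), some $g\in\operatorname{supp}\mu$ has $|\operatorname{tr}g^4|<2$. Hence $O$ meets the open set of elliptic matrices, in which matrices of finite order are dense. Some power of $O$ thus contains a neighborhood of the identity. Since the group is connected, a higher power contains the compact set $\{\|g\|\le2\}$. The corresponding convolution power has a density bounded below there. Take $\mu_1$ to be a small multiple of Haar measure on this set. ∎

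Let $\mathbf n_\theta$ be the unit vector at angle $\theta$. Harish-Chandra's spherical function is
$$\Xi(g)=\int_0^{2\pi}\frac{d\theta}{2\pi}\,\frac1{\|g\mathbf n_\theta\|}.$$
We need two standard properties.

(i) The average of $\Xi(gRg')$ over rotations $R$ is $\Xi(g)\Xi(g')$. This follows directly from the definition.

(ii) Under the weight $\|g\mathbf n_\theta\|^{-1}d\theta$, the variable $\log\|g\mathbf n_\theta\|$ is symmetric about zero. To see this, let $\theta'$ be the angle of $g\mathbf n_\theta$. Then $d\theta'=\|g\mathbf n_\theta\|^{-2}d\theta$ and $\|g^{-1}\mathbf n_{\theta'}\|=\|g\mathbf n_\theta\|^{-1}$, and $g^{-1}$ has the same singular values as $g$.

The same Jacobian and the Cauchy–Schwarz inequality give $\Xi\le1$. Put
$$\xi_n=K^n\int\Xi\,d\mu^{*n},\qquad\kappa=K^m\int\Xi\,d\mu_1>0 .$$

**Proposition 3.** *If a real limit satisfies (E), then the sequence $\xi_n$ is bounded.*

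*Proof.* Before taking the limit, let $W_x$ be $\operatorname{Im}Z_x/(1+|Z_x|^2)$ divided by its median. Put $T_x=\|\mathbf v_x\|^2/\|\mathbf v_{x_0}\|^2$. Then (4) becomes $W_{x_0}\ge\sum_{|x|=n}T_xW_x$.

Along a subsequence, $(Z,W)$ converges in law on $\mathbb C\times[0,\infty]$. In the limit, $1$ is still a median of $W$, and for every $n$
$$W\ \text{ stochastically dominates }\ \sum_{|x|=n}T_xW_x .\tag{6}$$
Here the pairs $(Z_x,W_x)$ are independent copies of $(Z,W)$. By (5), $T_x=\|g_x\mathbf n\|^{-2}\in(0,\infty)$, where $\mathbf n$ is the unit vector along $(Z_x,1)^T$. The matrix $g_x$ has law $\mu^{*n}$ and is independent of $(Z_x,W_x)$.

The probability $p=\mathbb P(W=\infty)$ is at most $1/2$, and (6) gives $p\ge1-(1-p)^K$. So $p=0$. The tail
$$F(y)=\mathbb P(W>e^{2y})$$
therefore tends to zero as $y\to\infty$. It is positive for $y<0$.

Suppose that $\xi_n$ is unbounded. Choose $n_0$ with $\kappa\xi_{n_0}>1$, and put $n=n_0+m$. We have $\mu^{*n}\ge\mu^{*n_0}*\mu_1$, and the latter measure is invariant under right multiplication by rotations. Let $\sigma_0$ be its image under $g\mapsto\log\|g\mathbf n\|$. This image is the same for every unit vector $\mathbf n$. By (i) and (ii),
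$$\sigma(dy)=K^ne^{-y}\sigma_0(dy)$$
is symmetric and has mass $\kappa\xi_{n_0}>1$. It has no atom at zero. Choose $L$ such that $M=\sigma([-L,L])>1$.

Keeping one term in (6) gives $F(y)\ge\int F(y+y')\,\sigma_0(dy')$. Since $\sigma_0$ charges the negative axis, $F(y)\ge cF(y-\delta)$ for some $c,\delta>0$. Iteration shows that $F$ is everywhere positive and that
$$F(y-L)\le C F(y).\tag{7}$$

Now use all the terms. For each $x$ at depth $n$, consider the event
$$T_xW_x>e^{2y},\qquad T_x\le e^{2L},\qquad W_{x'}\le e^{2(y-L)}\ \text{ for all }x'\ne x\text{ at depth }n .$$
It forces $W_x>e^{2(y-L)}$, so these $K^n$ events are disjoint. Independence of the $W_x$ then gives
$$F(y)\ge K^n\int_{[-L,L]}F(y+y')\,\sigma_0(dy')-K^{2n}F(y-L)^2 .$$
By (7), the last term is $o(F(y))$ as $y\to\infty$. Put $f(y)=e^yF(y)$ and fix $1<M'<M$. For all large $y$,
$$\int_{[-L,L]}\frac{f(y+y')}{f(y)}\,\sigma(dy')\le M'.$$

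Integrate over a distant interval of length $D>L$, retaining only the pairs for which $y+y'$ also lies in that interval. By symmetry of $\sigma$, we may replace the ratio by the average of itself and its reciprocal, which is at least $1$. Thus $(D-L)M\le DM'$. This is false for large $D$. ∎

## Spectra of disordered flat bands

We now show that Kirchhoff's laws make $\xi_n$ unbounded. Write $r=V-\omega$, so that $|r|\le w$ for $\omega\in[v_-,v_+]$.

**Lemma 4.** *Every real limit with $\omega\in(v_-,v_+)$ satisfies (E). Moreover, there is $C$ such that, for $Z$ with law $\nu$ and every $g\in SL_2(\mathbb R)$,*
$$\mathbb E\,\frac{\|(Z,1)^T\|}{\|g(Z,1)^T\|}\le C\,\Xi(g).\tag{8}$$

*Proof.* The variables $s$ and $t$ are independent and have densities. The product of three alternating triangular factors, with parameters $(s_1,t_1,s_2)$ and $t_1\neq0$, parametrizes an open subset of $SL_2(\mathbb R)$ diffeomorphically. Hence $\mu^{*2}$ is absolutely continuous.

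Take $r$ near $0$ and all the inputs of (1) near a point $\zeta\in\operatorname{supp}\nu$. This shows that $\operatorname{supp}\nu$ is preserved by $\zeta\mapsto b\zeta/(a+\lambda\zeta)$, away from the pole. This Möbius map has an attracting fixed point at $0$, because $b<a$. As $\nu$ has no atoms, we can start from a point of the support that is not fixed and whose orbit avoids the pole. Its orbit tends to $0$.

It follows that $0$ lies in the support of $1/S_C$. The support of $s$ therefore contains that of $r$, and so a neighborhood of $0$. Since $\operatorname{tr}g=2+st$, condition (E) follows.

For (8), it suffices that the line through $(Z,1)^T$ have a bounded angular density. We know that $Z$ has a bounded density, so it remains to prove the same for $Y=1/Z$. The density of $Y$ at $y$ is at most $\|\rho\|_\infty/y^2$.

Choose $0<\delta\le1/(2w)$ with $p=\mathbb P(|Y|\le\delta)\le1/(16b^3)$. For $\varepsilon<\delta/2$, let $Q$ be the supremum of $\mathbb P(Y\in J)$ over intervals $J$ of length $\varepsilon$. In $S=\lambda+Y_1+\dots+Y_a$, integrate over $Y_1$ on the event $|Y_1|>\delta$, and over $Y_2$ on its complement. This gives
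$$\mathbb P(S\in J)\le\varepsilon\|\rho\|_\infty/\delta^2+pQ .$$

Suppose $Y\in J\subset[-\delta,\delta]$. Then $|Z|\ge2w$, so one of the $b$ child cells has $|1/S|\ge|Z|/(2b)$. For a given cell, condition on $c=Z-1/S$, which is independent of $S$. The event just described requires
$$S=\frac{Y}{1-cY},\qquad|1-cY|\ge\frac1{2b}.$$
The admissible values of $Y$ form at most two intervals, on which this map has derivative at most $4b^2$. So $S$ lies in a union of $8b^2$ intervals of length $\varepsilon$. Summing over the cells,
$$\mathbb P(Y\in J)\le8b^3\varepsilon\|\rho\|_\infty/\delta^2+Q/2 .$$
An interval of length $\varepsilon$ not contained in $[-\delta,\delta]$ has probability at most $4\varepsilon\|\rho\|_\infty/\delta^2$. Hence $Q=O(\varepsilon)$, as required. ∎

**Proposition 5.** *Let $\omega\in(v_-,v_+)$. If $\lambda w<(a-1)(b-1)$, or if $\lambda=0$, there is no real limit at $(\lambda,\omega)$.*

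*Proof.* Suppose there is one. By Lemma 4 and Proposition 3, $\xi_n$ is bounded.

*The case $\lambda w<(a-1)(b-1)$.* Define
$$\alpha_n=\mathbb E\sum_{|x|=n}\frac{|j_x|}{\|\mathbf v_{x_0}\|},\qquad\beta_n=\mathbb E\sum_C\frac{|u_C|}{\|\mathbf v_{x_0}\|},$$
where $C$ ranges over the cells whose parent has depth $n$. For a child $y$ of $C$ we have $\mathbf v_y=(u_C,j_y)^T$. So (5) and (8) show that both sequences are bounded. The triangle inequality in (3) gives
$$b\alpha_n\le\alpha_{n+1}+\lambda\beta_n,\qquad a\beta_n\le w\alpha_{n+1}+\beta_{n+1}.$$
For $1/a<q<1$, the sums $\alpha=\sum q^n\alpha_n>0$ and $\beta=\sum q^n\beta_n$ are finite. They satisfy $(b-1/q)\alpha\le\lambda\beta$ and $(aq-1)\beta\le w\alpha$. Therefore $(aq-1)(b-1/q)\le\lambda w$, which is false for $q$ near $1$.

*The remaining case $\lambda=0$, $b=1$.* Now the current is conserved: $\sum_{|x|=n}j_x=1$. With $\mathbf v=(Z,1)^T$, define
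$$\Phi(g)=\mathbb E\,\frac{(g\mathbf v)_2}{\|g\mathbf v\|^2}.$$
This function is odd under $g\mapsto-g$, and $|\Phi|\le C\Xi$ by (8). By (5), its integrand at $g=g_x$ and $Z=Z_x$ equals $j_x/\|\mathbf v_{x_0}\|^2$. Conservation thus yields
$$K^n\int\Phi\,d\mu^{*n}=\mathbb E\,\frac1{1+Z^2}=:c_0>0\qquad(n\ge0).$$

Expand $\mu^{*mn}=(\mu_0+\mu_1)^{*n}$. The matrix $-1$ is a rotation and is central. Every term containing $\mu_1$ is therefore even and integrates $\Phi$ to zero. Consequently
$$\chi_n:=K^{mn}\int\Xi\,d\mu_0^{*n}\ge c_0/C\qquad(n\ge0).$$

The terms that cancelled for $\Phi$ contribute positively for $\Xi$. By (i), their integrals factorize at each occurrence of $\mu_1$. With $\chi(q)=\sum_n\chi_nq^n$, we obtain
$$\sum_{n\ge0}\xi_{mn}q^n=\sum_{i\ge0}(\kappa q)^i\chi(q)^{i+1}.$$
Since $\chi(q)\ge c_0/(C(1-q))$, the right side diverges for some $q<1$. This contradicts the boundedness of $\xi_n$. ∎

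*Proof of Theorem 1.* For (a) and (b), fix $\lambda$ and a regular $\omega\in(v_-,v_+)$. If $Z(\omega-i0)$ were almost surely real, its law would be a real limit. Proposition 5 excludes this, and Lemma 1 applies. In (a) there is no other spectrum, since $v_-\le h_0\le v_+$.

Suppose that (c) fails. By Lemma 1 there are $\lambda_i\downarrow0$ and regular $\omega_i\in I$ at which $Z$ is almost surely real. Choose $\eta_i\downarrow0$ so fast that $\operatorname{Im}Z\to0$ in probability at $z_i=\omega_i-i\eta_i$.

Since $\operatorname{Re}Z$ has density at most $\|\rho\|_\infty$,
$$\mathbb P(|Y|>y)\le2\|\rho\|_\infty/y.\tag{9}$$
Along a subsequence, $\omega_i\to\omega\in I$, and $Y$ converges in law to a real variable whose only possible atom is at $0$. For $b=1$, equation (1) reads $Y=S/(1+(V-z)S)$. The mass $p$ of that atom therefore satisfies $p=p^a$. If $p=0$, we have a real limit at $\lambda=0$, contrary to Proposition 5.

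To exclude $p=1$ we use a logarithmic average, as in [9]. Equation (1) gives
$$|\operatorname{Im}Y|\ge\frac{|\operatorname{Im}Y_1|+\dots+|\operatorname{Im}Y_a|}{|1+(V-z_i)S|^2}.$$
For fixed $i$, the variable $\log|\operatorname{Im}Y|$ is bounded, because $Y$ is a diagonal resolvent element of a bounded operator. The inequality of arithmetic and geometric means yields
$$\mathbb E\log|1+(V-z_i)S|^2\ge\log a>0 .$$
If $p=1$, then $S\to0$ in probability, and (9) makes $\log(1+|(V-z_i)S|)$ uniformly integrable. The left side then has upper limit at most zero, a contradiction. ∎

## Spectra of square Husimi graphs with flux

The graphs above also have a dispersive band. We next treat an Aharonov–Bohm cage [6], in which every band is flat.

Start from the $k$-regular tree and call its vertices hubs. Replace each edge $xy$ by a square with two new vertices $p,p'$. Define the self-adjoint hopping operator $A$ on the edges of these squares by
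$$A\delta_p=\delta_x+\delta_y,\qquad A\delta_{p'}=\delta_x-\delta_y .$$
Each square carries flux $\pi$. Each vector $(\delta_p\pm\delta_{p'})/\sqrt2$ couples to a single hub, so $A$ is a direct sum of finite stars. It has an orthonormal basis of finitely supported eigenvectors, with eigenvalues $0$ and $\pm E_0$, where $E_0=\sqrt{2k}$. We put the potential on all vertices and write $\bar v=\mathbb EV$.

**Theorem 2.** *Assume also that $\rho$ is bounded below by a positive constant on each compact subset of $(v_-,v_+)$. Let $I$ be a compact interval in $\big(\frac{v_-+\bar v}2,\frac{v_++\bar v}2\big)$. For every sufficiently large $k$ there is $\lambda_0>0$ such that $E_0+\lambda I$ is extended for $A+\lambda V$ whenever $0<\lambda<\lambda_0$.*

On a graph of bounded degree, with bounded $\rho$, the spectrum is almost surely pure point for large $\lambda$ [17]. This model therefore has only localized states at zero disorder and at strong disorder, and it has extended states at weak disorder.

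*Proof.* Eliminate the vertices that are not hubs at energy $E_0+\lambda z$. On the hubs $A^2=E_0^2$, so the Schur complement divided by $\lambda$ is
$$V-z+\sum_p\gamma_p|A\delta_p\rangle\langle A\delta_p|,\qquad\gamma_p=\frac{V_p-z}{E_0(E_0-\lambda(V_p-z))}.$$
Here $\operatorname{Im}\gamma_p>0$. For the square joining a hub $y$ to its parent, put $d_y=\gamma_p+\gamma_{p'}$ and $t_y=\gamma_p-\gamma_{p'}$. The cavity equation has $K=k-1$ inputs:
$$Z_x=V_x-z+\sum_y\Big(d_y-\frac{t_y^2}{d_y+Z_y}\Big).\tag{10}$$

With $\psi=t_y/(d_y+Z_y)$, the imaginary part of a summand is
$$|1-\psi|^2\operatorname{Im}\gamma_p+|1+\psi|^2\operatorname{Im}\gamma_{p'}+|\psi|^2\operatorname{Im}Z_y .$$
Thus (4) and (5) hold with $j_y=\psi j_x$ and
$$g=\frac1t\begin{pmatrix}s+d&(s+d)d-t^2\\1&d\end{pmatrix},$$
where $s$ consists of $V_x-z$ and the other $K-1$ summands.

The proofs of Lemma 1 and Proposition 3 now apply, with $d_y+Z_y$ replacing $S_C$ as the denominator. In Lemma 1 it suffices to consider hubs. Indeed, on the orthogonal complement of their cyclic subspaces the Hamiltonian acts as $\lambda V$, whose spectrum is far from $E_0$ for small $\lambda$.

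Fix $k$ and suppose that no $\lambda_0$ exists. Integration over $V_y$ gives
$$\mathbb P(|d_y+Z_y|<\varepsilon)\le2\|\rho\|_\infty\varepsilon,\tag{11}$$
so the laws of $Z$ in (10) are tight. Choosing $\lambda_i$, $\omega_i$ and $\eta_i$ as in the proof of Theorem 1(c), we obtain a real limit at $\lambda=0$ and some $\omega\in I$. There $\gamma_p=(V_p-\omega)/(2k)$, so $|d|\le w/k$ and $|t|\le w/(2k)$. We show that this is impossible for large $k$.

As $k\to\infty$, the sum of the $d_y$ in $s$ tends to $\bar v-\omega$ in probability. By (11), the sum of the terms $t_y^2/(d_y+Z_y)$ has absolute moment of order $2/3$ bounded by $O(k\cdot k^{-4/3})$. Hence $s$ equals $V_x+\bar v-2\omega$ plus an independent error. This error tends to zero in probability, uniformly over $\omega\in I$ and over real limits. There are therefore $c,\delta>0$, independent of large $k$, such that $s$ has density at least $c$ on $[-\delta,\delta]$.

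The triple $(s,d,t)$ has a density, so $\mu$ is absolutely continuous. The traces $(s+2d)/t$ cover a neighborhood of zero. Thus (E) holds.

Let $J=[2w/k,\delta/2]$. If $Z_y\in J$, then $|j_y/j_x|\ge|t|/(2Z_y)$, and the corresponding summand in (10) has modulus at most $2w/k\le\delta/2$. Given $Z_y$, $d$ and $t$, the variable $Z_x$ then has density at least $c$ on $J$. In the integral defining $\xi_n$, retain only the initial directions and transfer matrices for which every $Z$ along the path lies in $J$. This gives
$$\xi_n\ge c_k\Big(cK\,\mathbb E|t|\int_J\frac{dZ}{2Z}\Big)^n,\qquad c_k>0 .$$
The factor $K\,\mathbb E|t|$ is bounded below, while the integral grows like $\log k$. For large $k$ the sequence $\xi_n$ is unbounded, contradicting Proposition 3. ∎

## Localization at the band edge

We return to the graphs of Theorem 1 and show that its threshold, and its exclusion of the lower band edge for $k=2$, are necessary.

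**Theorem 3.** *The spectrum of $H$ is almost surely pure point in a neighborhood of its lower edge $-k+\lambda v_-$ in each of the following cases.*

*(a) $\lambda w>(\ell-2)(k-2)$, and $\rho$ is a suitably chosen bounded density with support $[v_-,v_+]$.*

*(b) $k=2$, $\lambda>0$ is arbitrary, and $\rho(v)=o((v-v_-)^2)$ as $v\downarrow v_-$.*

*Proof.* We use Aizenman's fractional-moment argument [18]. Fix $\delta<w$ with $\lambda\delta>(a-1)(b-1)$, and choose $q>1$ such that
$$\Delta=\lambda\delta-(aq-1)(b-1/q)>0 .$$
Put $r_x=\max(V_x-v_-,\delta)$. Compress all operators to a finite set $\Lambda$, and let $\tilde G=(N/\lambda+r)^{-1}$.

Root the network at any $o\in\Lambda$, with impedances $r_x$, with $j_o=1$, and with $Y_y=0$ outside $\Lambda$. All currents and voltages are nonnegative. By (3), $\tilde G_{yo}=(-1)^{|y|}j_y\tilde G_{oo}$, and $\tilde G_{oo}\le1/\delta$.

Let $\alpha_n$ now be the total current at depth $n$, and $\beta_n$ the total voltage of the cells with parent at depth $n$. Kirchhoff's laws give
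$$\lambda\beta_0=k-\alpha_1,\qquad\lambda\beta_n=b\alpha_n-\alpha_{n+1}\quad(n\ge1),\qquad a\beta_n\ge\delta\alpha_{n+1}+\beta_{n+1}.$$
For $\alpha=\sum_{n\ge1}q^n\alpha_n$ and $\beta=\sum_{n\ge0}q^n\beta_n$, these imply
$$\lambda\beta=k+(b-1/q)\alpha,\qquad\delta\alpha\le(aq-1)\beta+k/\lambda .$$
Hence $\alpha\le aqk/\Delta$. Define $\tau\in(0,1)$ by $q^{\tau/(1-\tau)}=2K$. There are at most $2K^n$ vertices at depth $n$, so Hölder's inequality gives
$$\sum_y|\tilde G_{yo}|^\tau\le B:=3\Big(\frac{1+aqk/\Delta}{\delta}\Big)^\tau ,$$
uniformly in $o$, $\Lambda$ and the potential.

We have $G=\tilde G+\tilde GDG$, where $D_x=(v_-+\delta-V_x)_++z-v_-$. Therefore
$$\sum_x|G_{xo}|^\tau\le B+B\sum_x|D_xG_{xo}|^\tau .\tag{12}$$
As a function of $V_x$, the element $G_{xo}$ is a constant multiple of $(V_x-\zeta)^{-1}$ for some $\zeta\in\mathbb C$. For every $\zeta$,
$$\int_{v_-}^{v_-+\delta}\frac{dv}{|v-\zeta|^\tau}\le\frac{4w^\tau\delta^{1-\tau}}{1-\tau}\,\mathbb E|V-\zeta|^{-\tau}.$$
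Indeed, if $\zeta$ is within distance $w$ of the support, the integral is at most $2\delta^{1-\tau}/(1-\tau)$ and the expectation is at least $(2w)^{-\tau}$. Otherwise $|v-\zeta|$ varies by at most a factor of two on the support.

Let $\varepsilon$ be the essential supremum of $\rho$ on $[v_-,v_-+\delta]$. We obtain
$$\mathbb E|D_xG_{xo}|^\tau\le\Big(|z-v_-|^\tau+\frac{4\varepsilon\delta w^\tau}{1-\tau}\Big)\mathbb E|G_{xo}|^\tau .$$
Suppose that
$$\frac{4B\varepsilon\delta w^\tau}{1-\tau}<1 .\tag{13}$$
Then (12) bounds $\mathbb E\sum_x|G_{xo}|^\tau$ uniformly in $\Lambda$ and in nonreal $z$ near $v_-$. The bound passes to the infinite graph by strong resolvent convergence and Fatou's lemma.

The sum $\sum_x|G_{xo}(\omega-i\eta)|^2$ increases as $\eta\downarrow0$, and its power $\tau/2$ is at most $\sum_x|G_{xo}|^\tau$. Its limit is thus almost surely finite for every $\omega$ near $v_-$. Since $V_o$ has a density, the Simon–Wolff criterion [14] shows that the spectral measure of each $\delta_o$ is almost surely pure point there.

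It remains to check (13). In case (a), fix $\delta$ and $q$, and choose $\rho$ small enough on $[v_-,v_-+\delta]$. In case (b), take $q=1+\lambda\delta/(4a)$ and let $\delta\downarrow0$. Then $\Delta\ge\lambda\delta/2$, $B=O(\delta^{-2})$ and $(1-\tau)^{-1}=O(\delta^{-1})$. The left side of (13) is $O(\varepsilon/\delta^2)$, which tends to zero. ∎

## Conclusions

We have proved that independent on-site disorder creates purely absolutely continuous spectrum from flat bands of Husimi graphs. For complete cells, the constraint that defines the flat band also conserves a current, and this prevents the decay needed for localization. For square loops with flux $\pi$ at large connectivity, the same stability criterion gives a full inverse Anderson transition.

On the triangular Husimi graph, with a smooth density and weak disorder, Theorems 1(c) and 3(b) show that localized and extended states coexist within the broadened flat band. The location of the boundary between them remains open, as does the spectral type at the upper end of that band. Our proofs use the independence of branches, so they do not decide these questions for finite-dimensional lattices.
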